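\documentclass{article}
\usepackage{times}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{natbib}
\usepackage{fullpage}

\newcommand{\fB}{\mathfrak{B}}
\newcommand{\xs}{x^\star}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A Short Regret Analysis of Dyadic Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the regret bound of \citet{bachoc2022b} for Dyadic Search, based on the fact that its query points are geometrically spaced around a minimizer.
The resulting estimate is tight for this algorithm up to a universal constant.
It has no logarithmic factor when $\alpha \neq 1$, and it corrects the original statement for nearly constant objectives.
\end{abstract}

\section{Setting}

We begin by recalling the budget model of \citet{bachoc2022a,bachoc2024}.
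The regret bound concerns unit budgets, so we describe only that case.

An optimizer faces an unknown continuous convex function $f$ on a compact interval $I \subset \mathbb{R}$ of positive length (on a single point there is no regret).
In round $t = 1, 2, \dots$, it queries a point $X_t \in I$, and the environment answers with an interval $J_t \ni f(X_t)$.
The answer may be adversarial and may depend on the whole past.
Let
\[
    \fB_{x,t} := \bigl| \{ s \le t : X_s = x \} \bigr|
    \qquad \text{and} \qquad
    J_{x,t} := \bigcap_{s \le t,\ X_s = x} J_s \;,
\]
where an empty intersection is $\mathbb{R}$.
For an interval $J$, we write $J^-$, $J^+$, and $|J|$ for its infimum, supremum, and length.
Repeating a query forces the environment to be more precise.

\begin{assumption}
\label{ass:budget}
For some $c \ge 0$ and $\alpha > 0$, every round $t$ satisfies $|J_t| \le c / \fB_{X_t,t}^{\alpha}$.
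\end{assumption}

The cumulative regret after $T$ rounds and the range of the objective are
\[
    R_T := \sum_{t=1}^T \bigl( f(X_t) - \min f \bigr)
    \qquad \text{and} \qquad
    M := \max f - \min f \;.
\]

\section{Dyadic Search}

We now restate the algorithm of \citet{bachoc2022a}, changing only the notation.

Dyadic Search runs in epochs.
Epoch $\tau$ has a closed \emph{active interval} $I_\tau$ and a set $Q_\tau$ of three \emph{query points} $l < m < r$.
These sit at the fractions $\frac14, \frac12, \frac34$ of $I_\tau$ if the epoch is \emph{uniform}, and at $\frac13, \frac12, \frac23$ if it is \emph{non-uniform}.
The first epoch is uniform, with $I_1 = I$.

In each round $t$ of epoch $\tau$, the algorithm queries a point $x \in Q_\tau$ with the smallest $\fB_{x,t-1}$, breaking ties arbitrarily.
It then applies the first of the following deletion rules whose condition holds, which ends the epoch.
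If no condition holds, the epoch continues.
\[
\begin{array}{c|l|l|l}
    \text{rule} & \text{condition} & I_{\tau+1} & \text{type of epoch } \tau+1 \\ \hline
    1 & J_{m,t}^- \ge J_{r,t}^+ & [m, I_\tau^+] & \text{unchanged} \\
    2 & J_{m,t}^- \ge J_{l,t}^+ & [I_\tau^-, m] & \text{unchanged} \\
    3 & \text{those of rules 4 and 5 both hold} & [l, r] & \text{uniform} \\
    4 & J_{l,t}^- \ge \min ( J_{m,t}^+, J_{r,t}^+ ) & [l, I_\tau^+] & \text{switched} \\
    5 & J_{r,t}^- \ge \min ( J_{l,t}^+, J_{m,t}^+ ) & [I_\tau^-, r] & \text{switched}
\end{array}
\]

Like the golden-section search of \citet{kiefer1953}, the algorithm is built to reuse its query points.
After rescaling $I_\tau$ to $[0,24]$, the possible pairs $I_{\tau+1}, Q_{\tau+1}$ are as follows, with reused points in bold.
\[
\begin{array}{c|ll|ll}
    \text{rule} & \multicolumn{2}{c|}{Q_\tau = \{6,12,18\}} & \multicolumn{2}{c}{Q_\tau = \{8,12,16\}} \\ \hline
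    1 & [12,24] & \{15, \mathbf{18}, 21\}          & [12,24] & \{\mathbf{16}, 18, 20\} \\
    2 & [0,12]  & \{3, \mathbf{6}, 9\}             & [0,12]  & \{4, 6, \mathbf{8}\} \\
    3 & [6,18]  & \{9, \mathbf{12}, 15\}           & [8,16]  & \{10, \mathbf{12}, 14\} \\
    4 & [6,24]  & \{\mathbf{12}, 15, \mathbf{18}\} & [8,24]  & \{\mathbf{12}, \mathbf{16}, 20\} \\
    5 & [0,18]  & \{\mathbf{6}, 9, \mathbf{12}\}   & [0,16]  & \{4, \mathbf{8}, \mathbf{12}\}
\end{array}
\]
In every entry, $Q_{\tau+1} \neq Q_\tau$, and each point of $Q_\tau$ in the interior of $I_{\tau+1}$ belongs to $Q_{\tau+1}$.
Since the active intervals are nested, induction gives
\begin{equation}
\label{e:reuse}
    Q_\sigma \cap \operatorname{int}(I_\tau) \subseteq Q_\tau
    \qquad \text{for all } \sigma \le \tau \;.
\end{equation}

\section{Cumulative Regret Analysis}

\citet[Theorem~1]{bachoc2022b} state that, for some $c_1, c_2 > 0$ independent of $T$ and $f$,
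\begin{equation}
\label{e:original}
    R_T \le c_1 T^{1-\alpha} \bigl( c \ln (MT) + 1 \bigr) + c_2 M \;.
\end{equation}
We prove the following, where $z_+ := \max(z,0)$ and $\ln_+ z := \ln \max(z,1)$.

\begin{theorem}
\label{t:main}
Under Assumption~\ref{ass:budget}, for every continuous convex $f \colon I \to \mathbb{R}$ and every $T \ge 1$, Dyadic Search with unit budgets satisfies
\begin{align}
    R_T
    & \le 10 M + 10 \sum_{n=1}^{T-1} \min \Bigl( M, \frac{10 c}{n^\alpha} \Bigr) \label{e:sharp} \\
    & \le 100 \, T^{(1-\alpha)_+} \bigl( c \ln_+ (MT) + 1 \bigr) + 10 M \;. \label{e:log}
\end{align}
\end{theorem}

For $\alpha \le 1$ and $MT \ge 1$, this is \eqref{e:original} with $c_1 = 100$ and $c_2 = 10$.
Outside that range a correction is unavoidable: if $c>0$, then \eqref{e:original} as printed is false for small $M$.
It does hold as printed, for all $\alpha$ and $T$, when $c = 0$ or $M$ is bounded away from zero.
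Remark~\ref{r:printed} proves both assertions.

The original proof adds up the regret epoch by epoch, as do the analyses of related methods for Lipschitz objectives by \citet{agarwal2013} and \citet{lattimore2024}.
Having no Lipschitz constant, it needs one decay estimate before the query points bracket the minimizer, another one on dyadic meshes afterwards, a case analysis of the transition, and a split of the epochs into five groups.
We instead add up the regret point by point, as is customary for finite-armed bandits \citep[Chapter~4]{lattimore2020}.
A single comparison between query points (Claim~\ref{c:spacing}) then replaces all these steps.
It rests on the same convexity inequality as Claims~2 and~3 of \citet{bachoc2022b}; what we add is that, by \eqref{e:reuse}, the comparison holds whatever epochs the two points come from.
Claim~\ref{c:repeats} is a pointwise form of their Claim~1, whose idea goes back to \citet{agarwal2013}.
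Geometric spacing also appears in \citet{carpentier2026}, who build it into a different algorithm to obtain the optimal simple regret under stochastic noise.

\begin{proof}
Subtracting a constant from $f$ and from all answers, we may assume that $\min f = 0$.
We consider only the epochs that start by round $T$, and let $Q$ be the union of their sets $Q_\tau$.

A rule deletes the part of $I_\tau$ to the left of $u \in Q_\tau$ only if $f(u) \ge f(v)$ for some $v > u$.
By convexity, $f \ge f(u)$ on the deleted part, and $u$ itself is kept.
The same is true on the right, so the minimum of $f$ over the active interval never changes.
Fix a minimizer $\xs$ in the last active interval.
It lies in all the earlier ones too.

\begin{claim}
\label{c:spacing}
If $x, y \in Q$ satisfy $\xs \le x < y$ or $y < x \le \xs$, then $f(x) \le \frac45 f(y)$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{c:spacing}]
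Let $\tau$ be the last epoch such that $Q_\tau$ contains $x$ or $y$.
For some $h > 0$, the points of $Q_\tau$ cut $I_\tau$ into pieces of lengths $h,h,h,h$ or $2h,h,h,2h$.
One of $x,y$ is in $Q_\tau$, and by \eqref{e:reuse} the other is in $Q_\tau$ or outside $\operatorname{int}(I_\tau)$.
Hence $|y - x| \ge h$.
Moreover, every point of $Q_\tau$ is within $4h$ of $\xs \in I_\tau$, and $x$ is closer to $\xs$ than $y$ is, so $|x - \xs| \le 4h$.
Convexity and $f(\xs) = 0$ give
\[
    f(x) \le \frac{|x - \xs|}{|x - \xs| + |y - x|} \, f(y) \le \frac45 f(y) \;. \qedhere
\]
\end{proof}

\begin{claim}
\label{c:repeats}
If $\fB_{x,T} > n$ for an integer $n \ge 1$, then $f(x) \le 10 c / n^\alpha$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{c:repeats}]
Let the $(n+1)$-th query of $x$ occur in round $t$, during epoch $\tau$.
The algorithm picks a least queried point, so all three points of $Q_\tau$ were queried at least $n$ times before round $t$.
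Thus $|J_{u,t-1}| \le w := c/n^\alpha$ for all $u \in Q_\tau$.

Some point of $Q_\tau$ was never queried before epoch $\tau$.
This is clear for $\tau = 1$.
For $\tau \ge 2$, a point of $Q_\tau \setminus Q_{\tau-1}$ lies in $\operatorname{int}(I_{\tau-1})$, so by \eqref{e:reuse} it belongs to no $Q_\sigma$ with $\sigma < \tau$.
Therefore round $t-1$ is also in epoch $\tau$, and no deletion rule applied in it.
The failure of rules 1, 2, 4, and 5 says that $J_{u,t-1}^- < J_{v,t-1}^+$ for all distinct $u, v \in Q_\tau$.
Hence the values of $f$ on $Q_\tau$ differ by at most $2w$.

Two of the three points lie in the same closed half-line with endpoint $\xs$.
If $u$ is the nearer one and $v$ the farther, Claim~\ref{c:spacing} gives $5 f(u) \le 4 f(v) \le 4 f(u) + 8w$.
So $f(u) \le 8w$, and $f(x) \le f(u) + 2w \le 10 w$.
\end{proof}

Let $S_n := \{ x \in Q : \fB_{x,T} > n \}$.
We have $f \le \varepsilon_n$ on $S_n$, where $\varepsilon_0 := M$ and, by Claim~\ref{c:repeats}, $\varepsilon_n := \min(M, 10c/n^\alpha)$ for $n \ge 1$.
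On each side of $\xs$, list the points of $S_n$ from the farthest to the nearest.
By Claim~\ref{c:spacing}, each value of $f$ in the list is at most $\frac45$ times the previous one.
Since a point $x \in Q$ belongs to exactly $\fB_{x,T}$ of the sets $S_0, \dots, S_{T-1}$,
\[
    R_T
    = \sum_{n=0}^{T-1} \sum_{x \in S_n} f(x)
    \le \sum_{n=0}^{T-1} 2 \varepsilon_n \sum_{k=0}^\infty \Bigl( \frac45 \Bigr)^k
    = 10 \sum_{n=0}^{T-1} \varepsilon_n \;,
\]
which is \eqref{e:sharp}.
For \eqref{e:log}, we may assume that $M > 0$.
Using $n^{-\alpha} \le T^{(1-\alpha)_+}/n$ for $1 \le n \le T$, we get
\[
    \sum_{n=1}^{T-1} \varepsilon_n
    \le \int_0^T \min \Bigl( M, \frac{10 c \, T^{(1-\alpha)_+}}{s} \Bigr) \, \mathrm{d}s
    \le 1 + 10 c \, T^{(1-\alpha)_+} \ln_+(MT) \;,
\]
where we bounded the minimum by its first argument for $s \le 1/M$ and by its second for $s > 1/M$.
\end{proof}

The remarks below, which the proof does not use, compare Theorem~\ref{t:main} with \eqref{e:original}.

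\begin{remark}[The logarithm]
\label{r:nolog}
Bounding each minimum in \eqref{e:sharp} by its second argument yields
\[
    R_T \le 10 M + \frac{100 c}{1-\alpha} \, T^{1-\alpha} \quad \text{if } \alpha < 1 \;,
    \qquad
    R_T \le 10 M + \frac{100 c \, \alpha}{\alpha-1} \quad \text{if } \alpha > 1 \;.
\]
\end{remark}

\begin{remark}[Tightness]
For all $c \ge 0$, $\alpha > 0$, $M > 0$, and $T \ge 1$, the bound \eqref{e:sharp} is within a factor $400$ of the worst-case regret of Dyadic Search.
To see this, take $f(x) = Mx$ on $[0,1]$ and $J_t = [ f(X_t), \, f(X_t) + c/\fB_{X_t,t}^\alpha ]$.
Every active interval contains the unique minimizer $0$, so a round $t$ of epoch $\tau$ costs at least $M |I_\tau| / 4$.
For $\tau = 1$, this is $M/4$.
For $\tau \ge 2$, the previous epoch ended in a round $s \le t-1$ with $J_{u,s}^- \ge J_{v,s}^+$ for some $u, v \in Q_{\tau-1}$.
This forces $M(u-v) \ge c/s^\alpha \ge c/(t-1)^\alpha$, and the second table shows that $u - v \le |I_\tau|$.
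Round $t$ then costs at least $\frac14 c/(t-1)^\alpha$, and so
\begin{equation}
\label{e:lower}
    R_T \ge \frac M4 + \frac14 \sum_{n=1}^{T-1} \min \Bigl( M, \frac{c}{n^\alpha} \Bigr) \;.
\end{equation}
\end{remark}

\begin{remark}[The printed statement]
\label{r:printed}
If $c > 0$, neither positive part in \eqref{e:log} can be dropped, even with constants that depend on $c$ and $\alpha$.
First, for $T = 1$ and $M \to 0$, the right-hand side of \eqref{e:original} tends to $-\infty$.
Second, let $\alpha > 1$ and $M = c/N^\alpha$ for a positive integer $N$.
By \eqref{e:lower}, there is an instance with $R_T \ge NM/4$ for all $T > N$, while the right-hand side of \eqref{e:original} tends to $c_2 M$ as $T \to \infty$.
This would require $c_2 \ge N/4$ for every $N$.

Small values of $M$ are the only obstruction.
If $c = 0$, then \eqref{e:sharp} reads $R_T \le 10M$, which implies \eqref{e:original}.
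If $M \ge M_0$ for a fixed $M_0 \in (0,1]$, then \eqref{e:original} holds for all $\alpha > 0$ and $T \ge 1$, with $c_1 = 100$ and with $c_2$ depending only on $c$, $\alpha$, and $M_0$.
Indeed, \eqref{e:log} and Remark~\ref{r:nolog} give
\[
    R_T \le 100 \, T^{1-\alpha} \bigl( c \ln_+(MT) + 1 \bigr) + 10 M + K \;,
\]
where $K := 0$ for $\alpha \le 1$ and $K := 100 c \alpha / (\alpha - 1)$ for $\alpha > 1$.
Replacing $\ln_+$ by $\ln$ matters only when $T < 1/M_0$, and it lowers the right-hand side by at most $K' := 100 c M_0^{-1} \ln(1/M_0)$.
Hence $c_2 = 10 + (K + K')/M_0$ suffices.
\end{remark}

\end{document}
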